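# Distributional Difference-in-Differences without a Copula Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many policies are judged by what they do to the distribution of an outcome. Distributional parallel trends does not identify such effects in a two-period design, and existing methods complete it with an assumption on an unobserved copula. In this paper, I show that at long horizons staggered adoption can take the place of that assumption. Suppose that the change in untreated outcomes between any two dates has the same distribution in every cohort. Then, in an infinite panel with bounded dispersion, long-run event-study quantile treatment effects on the treated are point identified. No stationarity, mixing, factor structure, or rank invariance is required. In finite panels, I determine within a factor of two the worst-case width of the identified set for every weighted average of cumulative quantile effects, and I characterize the event-study weights for which it vanishes. With $T$ periods the best order is $1/\log T$. A fixed-effects structure with weak dependence in the comparison group gives a square-root rate, even for a single treated cohort. One explicit estimator attains both rates.

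## 1 Introduction

Whether a policy helps the bottom of a distribution often matters as much as its average effect. Difference-in-differences (DiD) recovers the average effect under a parallel trends (PT) assumption. The natural distributional version of that assumption says that changes in untreated outcomes have the same distribution for treated and untreated units.

Fan and Yu (2012) show that distributional PT only bounds the quantile treatment effect on the treated (QTT). The counterfactual outcome is the sum of an initial level and a change. Both distributions are known, but their copula is not. Callaway and Li (2019) assume that this copula is stable over time, and Callaway, Li and Oka (2018) assume that it is the same across groups. Ciaccio (2024) and Li and Lin (2024) bring the second assumption to staggered adoption. They treat each cohort and period as a separate two-by-two design, so every added cell brings another copula restriction.

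In this paper, I ask what distributional PT identifies on its own when the cells are considered together. The missing copulas turn out to constrain one another strongly. Any one of them can be extreme, but they cannot all be extreme at once. I obtain three results.

First, I give an explicit formula for the counterfactual quantiles and bound its error (Theorem 1). The bound implies that long-run event-study effects are point identified (Corollary 1). At long horizons, a copula assumption is therefore either redundant or in conflict with distributional PT. The result extends to covariates, and to repeated cross sections without the rank invariance used by Ciaccio (2024).

Second, I determine what can be learned in a finite panel (Theorem 2). For every way of weighting cohorts and periods, the formula has at most twice the smallest possible worst-case error. Event-study averages become identified, uniformly over populations, exactly when the weight on every range of horizons $[m,2m]$ vanishes. Weights inversely proportional to the length of exposure achieve the best order, $1/\log T$.

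Third, the same formula is much more accurate when never-treated outcomes have a fixed effect and weakly dependent shocks (Proposition 3). Its sample analog attains both rates (Theorem 3).

Other routes to the counterfactual distribution restrict how outcomes are generated. They use a monotone production function (Athey and Imbens, 2006), independent additive components (Bonhomme and Sauder, 2011), or conditionally independent measurements of a latent type (Ishimaru, 2026). A further group imposes parallel trends on a feature of the marginal distributions (Roth and Sant'Anna, 2023; Fernández-Val et al., 2024; Schindl et al., 2026). Hounyo (2026) studies aggregation once the cohort-time distributions have been identified. I know of no earlier point identification result for the QTT that rests only on the distribution of changes.

The methods draw on three strands of literature. Characteristic functions enter DiD in Bonhomme and Sauder (2011), and regressing later on earlier periods among controls is familiar from Athey et al. (2021) and Arkhangelsky et al. (2021). The matrix inequalities are classical. Lemma A.2 is a form of Shields' (1983) Hardy inequality for triangular matrices, the logarithm is that of triangular truncation (Kwapień and Pełczyński, 1970; Mathias, 1993), and the condition on weights is a simple relative of Fefferman's multiplier theorem (Sledd and Stegenga, 1981). Lastly, Drucker (2013) and Qiao and Valiant (2019) show that arbitrary bounded sequences are predictable at a randomly chosen time and scale, which is a related phenomenon. The new step here is to show that distributional PT gives the identification errors this triangular structure.

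Section 2 contains the identification results and Section 3 the estimator. Section 4 works out Gaussian examples. Section 5 discusses limitations, and Section 6 concludes. Proofs are in Appendix A, and Appendix B treats repeated cross sections.

## 2 Identification

### 2.1 Setup

There are periods $t=0,\dots,T$, with $T\ge2$. The cohort $G$ is the first period of treatment, and $G=\infty$ denotes never-treated units. Write $E_r$ for expectation given $G=r$. The untreated potential outcome is $Y_t(0)$, and $Y_t(r)$ is the potential outcome under adoption at $r$.

**Assumption 1** (*Staggered Adoption without Anticipation*). Each value $G\in\{1,\dots,T,\infty\}$ has positive probability. The observed outcome is $Y_t=Y_t(0)$ for $t<G$ and $Y_t=Y_t(G)$ for $t\ge G$. All potential outcomes have finite means.

**Assumption 2** (*Panel Data*). The joint distribution of $(G,Y_0,\dots,Y_T)$ is known.

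I call this distribution *the data*. A *population* is a joint distribution of $G$ and all potential outcomes. Outcomes may be discrete, continuous, or mixed.

Dispersion is measured by the Gini mean difference $E|Z-Z'|$, where $Z'$ is an independent copy of $Z$. Let $\ell_r$ be that of the initial level $Y_0$ in cohort $r$. Let $c_t$ be that of the change $\Delta_t=Y_t(0)-Y_0$ among never-treated units. Both are observed. Their averages over $1,\dots,T$ are $\bar\ell$ and $\bar c$.

### 2.2 Cohort-time distributional effects

Let $F_{rt}$, $Q_{rt}$ and $\varphi_{rt}$ be the distribution, quantile and characteristic functions of $Y_t(0)$ in cohort $r$. For $t\ge r$, let $Q^1_{rt}$ be the observed quantile function of $Y_t(r)$ in that cohort, and define

$$QTT_{rt}(\tau)=Q^1_{rt}(\tau)-Q_{rt}(\tau),\qquad \Theta_{rt}(\tau)=\int_0^\tau QTT_{rt}(u)\,du .$$

The cumulative effect $\Theta_{rt}$ is the effect on the generalized Lorenz curve. It determines the QTT and the effect on the Gini mean difference. It is nonnegative exactly when the treated distribution weakly second-order dominates the counterfactual one.

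I will recover it from $\Psi_{rt}(y)=\int_{-\infty}^yF_{rt}$, using the standard duality

$$\int_0^\tau Q_{rt}(u)\,du=\sup_y\{\tau y-\Psi_{rt}(y)\},\qquad \tau\in[0,1]. \tag{1}$$

### 2.3 Identifying assumption

**Assumption 3** (*Distributional PT between Any Two Dates*). For all $0\le s<t\le T$, the distribution of $Y_t(0)-Y_s(0)$ is the same in every cohort, including the never-treated.

Only one-dimensional distributions are restricted. Ciaccio (2024) states the condition for adjacent dates and uses it for long differences from the last pre-treatment date. For means, adjacent dates imply all pairs. For distributions they do not, and Section 4.2 shows that the other pairs matter.

**Example 1.** Let $Y_t(0)=\alpha_t+\eta+u_t$, with $(u_0,\dots,u_T)$ independent of $G$. Then Assumption 3 holds. The shocks may have any joint distribution. The fixed effect may depend on past and future shocks, in a different way in every cohort.

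### 2.4 Non-parametric identification at long horizons

Fix a frequency $\xi\in\mathbb R$, which I usually omit from the notation. From the never-treated units, compute

$$\psi_t=E_\infty e^{i\xi\Delta_t},\qquad \Sigma_{ts}=E_\infty e^{i\xi(Y_t-Y_s)}-\psi_t\overline{\psi_s},\qquad 1\le s,t\le T .$$

The missing copula affects $F_{rt}$ only through

$$k_{rt}=\varphi_{rt}-\varphi_{r0}\psi_t ,$$

which is observed for $t<r$. For $t\ge r$, impute it by least squares:

$$k^*_{rt}=\Sigma_{t,<r}\,\Sigma_{<r}^{+}\,k_{r,<r}. \tag{2}$$

The subscript $<r$ selects periods $1,\dots,r-1$, the sign $+$ denotes the Moore–Penrose inverse, and $k^*_{1t}=0$.

Let $\Psi^\circ_{rt}$ be the value that $\Psi_{rt}$ would take if level and change were independent. With $\mu(d\xi)=d\xi/(\pi\xi^2)$, set

$$\Psi^*_{rt}(y)=\Psi^\circ_{rt}(y)-\frac12\int\operatorname{Re}\big(e^{-i\xi y}k^*_{rt}\big)\,d\mu,\qquad L^*_{rt}(\tau)=\sup_y\{\tau y-\Psi^*_{rt}(y)\}. \tag{3}$$

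The function $L^*_{rt}$ is convex, so its left derivative $Q^*_{rt}$ is a proper quantile function. Put $QTT^*_{rt}=Q^1_{rt}-Q^*_{rt}$ and $\Theta^*_{rt}(\tau)=\int_0^\tau Q^1_{rt}-L^*_{rt}(\tau)$. All starred objects are functions of the data.

Define the error in a cell, and the error at event time $h$, by

$$\delta_{rt}=\sup_{\tau\in[0,1]}|\Theta_{rt}(\tau)-\Theta^*_{rt}(\tau)|,\qquad \bar\delta_h=\frac1T\sum_{r=1}^{T-h}\delta_{r,r+h}.$$

**Theorem 1.** *Suppose Assumptions 1–3 hold.*

*(i) There are nonnegative numbers $a_{rj}$ and $b_{tj}$, with $\sum_{j\ge r}a_{rj}^2\le\ell_r$ and $\sum_{j\le t}b_{tj}^2\le c_t$, such that*

$$\delta_{rt}\le\frac12\sum_{j=r}^t a_{rj}b_{tj}\qquad\text{for all }1\le r\le t\le T .$$

*(ii) For every $T$,*

$$\sum_{h=0}^{T-1}\frac{\bar\delta_h}{h+1/2}\le\frac\pi2\sqrt{\bar\ell\,\bar c}.$$

*(iii) Take any sequence of populations with $T\to\infty$ and with $\bar\ell$ and $\bar c$ bounded. Suppose $\bar\delta_h\to\bar\delta^\infty_h$ for each $h$, as always happens along a subsequence. Then $\bar\delta_h^\infty\to0$ as $h\to\infty$.*

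The intuition is easiest for variances. Assumption 3 fixes the variance of every difference, and hence the covariance matrix of all changes. Changes therefore decompose into uncorrelated innovations, one per date $j$, with the same loadings $b_{tj}$ in every cohort.

A cohort's initial level has loadings $a_{rj}$ on these innovations. Their squares have a bounded sum, and those with $j<r$ are observed. Only innovations that arrive between adoption and the outcome date can cause an error. The proof applies this reasoning to $e^{i\xi Y}$ at every frequency.

Note that the right side of (ii) does not grow with $T$, although the harmonic series diverges. A cell-by-cell analysis would allow an error of constant size at every horizon.

The next proposition introduces covariates.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold, with a covariate vector $X$ included in the data, and Assumption 3 holds conditionally on $X$. Let the law of $X$ in cohort $r$ have density $p_r$ relative to its law among the never-treated. Compute $\Psi^*_{rt}(y\mid X)$, $\ell_r(X)$ and $c_t(X)$ conditionally, and use $\Psi^*_{rt}(y)=E_r\Psi^*_{rt}(y\mid X)$ to define $L^*_{rt}$. Then Theorem 1 holds with $\ell_r=E_\infty[p_r(X)^2\ell_r(X)]$ and $c_t=E_\infty c_t(X)$, provided these are finite.*

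Under a unit root, $\bar c$ grows with $T$. For distribution functions, no bound on the changes is needed.

**Proposition 2.** *Suppose two populations satisfy Assumptions 1–3, generate the same data, and have $\operatorname{Var}(Y_0\mid G=r)\le\sigma^2$ for all $r$. Replace $\delta_{rt}$ by $\int(F_{rt}-F'_{rt})^2dy$. Then Theorem 1(ii) holds with right side $8\sigma$, and Theorem 1(iii) holds whenever $\sigma$ stays bounded.*

#### 2.4.1 Long-run quantile treatment effects

Errors in cumulative effects control errors in quantiles. For $0<\epsilon\le1/2$,

$$\int_\epsilon^{1-\epsilon}|QTT_{rt}-QTT^*_{rt}|\,d\tau\le\frac4\epsilon\sqrt{(\ell_r+c_t)\,\delta_{rt}}. \tag{4}$$

Now let the panel be infinite, with a cohort at every date. The event-study parameters are

$$\theta_h(\tau)=\lim_{R\to\infty}\frac1R\sum_{r\le R}QTT_{r,r+h}(\tau),\qquad \Theta_h(\tau)=\lim_{R\to\infty}\frac1R\sum_{r\le R}\Theta_{r,r+h}(\tau).$$

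**Corollary 1.** *Suppose two infinite-panel populations satisfy Assumptions 1–3 and generate the same data, with $\ell_r$ and $c_t$ bounded. Suppose the event-study parameters exist in both. Then, for every $\epsilon\in(0,1/2]$,*

$$\sup_\tau|\Theta_h(\tau)-\Theta'_h(\tau)|\to0\quad\text{and}\quad\int_\epsilon^{1-\epsilon}|\theta_h-\theta'_h|\,d\tau\to0\qquad\text{as }h\to\infty .$$

*In particular, the long-run effects $\lim_h\Theta_h$ and $\lim_h\theta_h$, taken in these senses, are point identified whenever they exist.*

#### 2.4.2 Aggregation schemes

Return to finite $T$. Following Callaway and Sant'Anna (2021) and Ciaccio (2024), consider $\Theta_w=\sum_{r\le t}w_{rt}\Theta_{rt}$, where the weights are nonnegative and sum to one.

Fix $g>0$. Let $W(w)$ be the supremum of $\sup_\tau|\Theta_w(\tau)-\Theta'_w(\tau)|$ over pairs of populations that satisfy Assumptions 1–3, generate the same data, and have all $\ell_r,c_t\le g$. This is the worst-case width of the identified set. Define

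$$N(w)=\max\Big\{\sum_{r\le j\le t}w_{rt}a_{rj}b_{tj}\ :\ a,b\ge0,\ \ \sum_{j\ge r}a_{rj}^2\le1\ \ \forall r,\ \ \sum_{j\le t}b_{tj}^2\le1\ \ \forall t\Big\}.$$

**Theorem 2.** *(i) For every $w$,*

$$\tfrac12\,g\,N(w)\le W(w)\le g\,N(w).$$

*In every population of this class, $\sum w_{rt}\delta_{rt}\le gN(w)/2$. No function of the data recovers $\Theta_w$ with worst-case error below $gN(w)/4$.*

*(ii) Every $w$ has $N(w)\ge\pi/(\log T+5)$. The weights $w_{rt}\propto1/(t-r+1/2)$ have $N(w)\le\pi/\log T$.*

*(iii) Let $w_{r,r+h}=\omega_h/(T-h)$, so that event time $h$ has total weight $\omega_h$. Put $M(\omega)=\max_{m\ge0}\sum_{h=m}^{2m}\omega_h$. Then*

$$M(\omega)/2\le N(w)\le5\sqrt{M(\omega)}.$$

*Hence $W(w)\to0$ if and only if $M(\omega)\to0$.*

The lower bound in (i) uses Gaussian untreated outcomes whose entire vector of changes is independent of $G$. Strengthening Assumption 3 to joint independence would therefore not improve the order of $W(w)$.

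By (iii), neither a single event time nor the equally weighted average of all treated cells is uniformly identified. This agrees with Theorem 1(iii), because the horizon beyond which errors are small depends on the population.

#### 2.4.3 A single treated cohort

The worst case requires shocks that persist over many time scales. The never-treated units reveal whether such shocks are present. Fix a cohort $r$ and a window $J=\{r,\dots,r+H-1\}\subset\{1,\dots,T\}$. Writing $x^{\mathsf H}$ for the conjugate transpose, define

$$\lambda(\Sigma)=\max_{\|x_J\|=1}\ \min_{x_{<r}}\ x^{\mathsf H}\Sigma x ,$$

where $x\in\mathbb C^T$ vanishes after the window. This is the largest residual variance of a normalized combination of window periods, after regression on earlier periods.

**Assumption 4** (*Weak Dependence among the Never-treated*). There is a unit-level variable $\eta$, of any dimension, such that the following hold given $G=\infty$ and $\eta$.

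- (a) $Y_t$ has characteristic function $f(\eta,\xi)\gamma_t(\xi)$, with $|\gamma_t|\le|\gamma_s|$ for $s<r\le t$.
- (b) $Y_t$ has variance at most $\sigma^2$.
- (c) The matrix of maximal correlations between $Y_s$ and $Y_t$, with unit diagonal, has row sums at most $K$.

Part (a) holds if $Y_t-\alpha_t$ has the same distribution at all dates given $\eta$, however that distribution depends on $\eta$. The assumption places no restriction on treated units.

**Proposition 3.** *Suppose Assumptions 1–3 hold; only cohorts $r$ and $\infty$ are needed. Then*

$$\frac1H\sum_{t\in J}\delta_{rt}\le\frac12\Big(\frac{\ell_r}H\int\lambda(\Sigma)\,d\mu\Big)^{1/2},$$

*and the right side is a function of the data. Under Assumption 4 it is at most*

$$\Big[\frac{K\sigma\ell_r}{\pi}\Big(\frac1r+\frac1H\Big)\Big]^{1/2}.$$

## 3 Estimation and Inference

Suppose there are independent random samples of at least $n$ units from each cohort, including the never-treated. Suppose also that the fourth central moments of $Y_0$ and of each $\Delta_t$ are at most $\sigma^4$ in every cohort, with $\sigma>0$ known. Put $\rho(\xi)=\min\{1,\sigma^2\xi^2\}$.

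The estimator $\widehat\Theta_{rt}$ makes three substitutions in (2) and (3).

1. Replace $\Sigma$ by $\widetilde\Sigma=\widehat\Sigma+\rho I$, where $\widehat\Sigma$ is its never-treated sample analog.
2. For $s<r$, replace $k_{rs}=E_re^{i\xi Y_s}-E_re^{i\xi Y_0}E_re^{i\xi\Delta_s}$ by its sample analog, taking all three averages within cohort $r$.
3. Compute $\Psi^\circ_{rt}$ from the empirical distributions of $Y_0$ in cohort $r$ and of $\Delta_t$ among the never-treated.

Let $\hat\delta_{rt}=\sup_\tau|\widehat\Theta_{rt}(\tau)-\Theta_{rt}(\tau)|$.

**Theorem 3.** *Suppose Assumptions 1 and 3 and these sampling conditions hold, with $n\ge T^2$. There is a universal constant $C$ such that, for every $w$,*

$$E\sum_{r\le t}w_{rt}\hat\delta_{rt}\le C\sigma N(w).$$

*If Assumption 4 also holds, then $E\,H^{-1}\sum_{t\in J}\hat\delta_{rt}\le C\sigma\sqrt{K(1/r+1/H)}$.*

The estimator depends on neither $w$ nor $K$. The Gaussian populations behind Theorem 2 and those of Section 4.1 show that, for fixed $K$, neither order can be improved at any sample size.

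To test the dominance hypothesis $\Theta_w\ge0$, reject when $\inf_\tau\widehat\Theta_w(\tau)<-\sigma\sqrt{N(w)}$. By Markov's inequality, the size is at most $C\sqrt{N(w)}$. The same bound applies to the probability of missing an alternative with $\inf_\tau\Theta_w(\tau)<-2\sigma\sqrt{N(w)}$.

## 4 Gaussian Designs

The following designs can be solved exactly, so no simulation is needed.

### 4.1 Varying the number of periods

Let $Y_t(0)=\alpha_t+\eta+u_t$, with standard normal shocks that are independent of each other and of $(\eta,G)$. In cohort $r$, let $\eta$ be normal with variance $v_r$. Means are identified, so set them to zero. The target is $V=H^{-1}\sum_{t\in J}\operatorname{Var}(Y_t(0)\mid G=r)$, whose true value is $1+v_r$.

Let $A$ and $A'$ be a unit's average untreated outcomes before adoption and in the window. Assumption 3 fixes the variance of every contrast. Hence $\operatorname{Var}(Y_t(0)-A)=1+1/r$ for $t\in J$, and $\operatorname{Var}(A'-A)=1/r+1/H$. The data give $\operatorname{Var}A=v_r+1/r$. Since

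$$V=\operatorname{Var}A+1+1/r+2\operatorname{Cov}(A,A'-A),$$

the Cauchy–Schwarz inequality confines $V$ to the interval

$$1+v_r+\frac2r\ \pm\ 2\sqrt{\Big(v_r+\frac1r\Big)\Big(\frac1r+\frac1H\Big)}. \tag{5}$$

Every point of (5) is attained. Let $\bar u$ and $\bar u'$ be the average shocks before adoption and in the window. Set $Y_t(0)=A+u_t-\bar u$, where $A$ has variance $v_r+1/r$ and is a linear combination of $\bar u'-\bar u$ and an independent normal variable. Both are independent of $(u_s-\bar u)_{s<r}$, so the pre-treatment distribution is unchanged. Draw treated outcomes from their original conditional law given pre-treatment outcomes. Each counterfactual in the window is then $N(0,V)$, so the order in Proposition 3 is sharp.

In this design, the copula invariance formula of Ciaccio (2024) is the never-treated law of $Y_t-Y_{r-1}+\kappa Y_{r-1}$, where $\kappa^2=(1+v_r)/(1+v_\infty)$. Its variance is $1+v_r+2(1-\kappa)$. This is correct when fixed effects are equally dispersed across cohorts, as in that paper's simulations. Otherwise it eventually leaves (5).

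For $v_r=3$ and $v_\infty=0$, the true value is 4 and copula invariance gives 2. The identified sets are:

| $r=H$ | 1 | 5 | 20 | 100 |
|---|---|---|---|---|
| Interval (5) | [0.34, 11.66] | [2.14, 6.66] | [3.00, 5.20] | [3.53, 4.51] |

Five periods on each side of adoption are enough for Assumption 3 to exclude the copula-based answer.

### 4.2 Weakening the identifying assumption

In the same design, replace $Y_t(0)$ for $t\ge r$ by $Y_{r-1}+u_t-\zeta$, where $\zeta$ is an independent standard normal variable. The data are unchanged. So are the distributions of all adjacent differences and of all differences from period $r-1$. Yet the counterfactual variance rises by 2 in every treated cell. Theorem 1 therefore fails if distributional PT is imposed only on those pairs of dates.

## 5 Discussion

Assumption 3 and the copula-based assumptions are not nested. I impose parallel trends on more pairs of dates and impose nothing on the dependence between levels and changes. The additional pairs hold automatically in Example 1, and those before adoption can be tested. Like other PT assumptions on changes, Assumption 3 depends on the scale of the outcome.

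The results have three limitations. Effects at a fixed horizon remain only partially identified, so copula assumptions still have a role there. The rate $1/\log T$ is slow, and Theorem 2 shows that this cannot be avoided; at usual panel lengths, the data-dependent bound of Proposition 3 is the more useful one. Finally, the test in Section 3 establishes consistency, but it is not calibrated for small samples.

## 6 Conclusion

Distributional parallel trends has much more identifying power in a staggered design than in its two-by-two components. Imposed between all dates, it determines long-run event-study quantile treatment effects without a copula assumption. In finite panels, the single quantity $N(w)$ describes its worst-case power for every aggregation scheme, and a least-squares formula comes within a factor of two of the best possible error.

## Appendix A – Proofs

### Preliminaries

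The identity $|z|=\int(1-\cos\xi z)\,d\mu$ and Tonelli's theorem give, for an integrable $Z$ with characteristic function $\varphi$,

$$E|Z-Z'|=\int(1-|\varphi|^2)\,d\mu,\qquad E(y-Z)_+=\frac{y-EZ}2+\frac12\int\big(1-\operatorname{Re}(e^{-i\xi y}\varphi)\big)d\mu. \tag{A.1}$$

If $\operatorname{Var}Z\le\sigma^2$, then $1-|\varphi|^2\le\rho=\min\{1,\sigma^2\xi^2\}$. Moreover, $\int\rho\,d\mu=4\sigma/\pi$.

For a positive semidefinite $\Sigma$, let $\Sigma=BB^{\mathsf H}$ be its Cholesky factorization. Here $B$ is lower triangular, and column $j$ is zero whenever $B_{jj}=0$.

**Lemma A.1.** *Suppose $k\in\mathbb C^T$ satisfies $|x^{\mathsf H}k|^2\le\nu\,x^{\mathsf H}\Sigma x$ for all $x$. Then $z=B^{\mathsf H}\Sigma^+k$ satisfies $k=Bz$ and $\|z\|^2\le\nu$. For $r\le t$,*

$$\Sigma_{t,<r}\Sigma_{<r}^+k_{<r}=\sum_{j<r}B_{tj}z_j .$$

*Proof.* The hypothesis makes $k$ orthogonal to the kernel of $\Sigma$. So $x=\Sigma^+k$ solves $\Sigma x=k$, and $Bz=k$. Also $\|z\|^2=x^{\mathsf H}k\le\sqrt\nu\,\|z\|$.

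Let $B_1$ be the leading block of $B$ of order $r-1$. By triangularity, the left side of the display equals

$$B_{t,<r}\,B_1^{\mathsf H}(B_1B_1^{\mathsf H})^+B_1\,z_{<r}.$$

The matrix $B_1^{\mathsf H}(B_1B_1^{\mathsf H})^+B_1$ projects onto the orthogonal complement of $\ker B_1$. The nonzero columns of $B_1$ are linearly independent, so this projection only deletes the coordinates with $B_{jj}=0$. For those, $B_{tj}=0$. ∎

Both $B$ and $z$ are Borel functions of $(\Sigma,k)$, which justifies the integrations below.

**Lemma A.2.** *For nonnegative arrays, let $R_{rt}=\sum_{j=r}^ta_{rj}b_{tj}$ and $\bar R_h=T^{-1}\sum_rR_{r,r+h}$. For $p,q\ge0$, let $\bar a_p^2=T^{-1}\sum_ra_{r,r+p}^2$ and $\bar b_q^2=T^{-1}\sum_tb_{t,t-q}^2$. Then*

$$\bar R_h\le\sum_{p+q=h}\bar a_p\bar b_q,\qquad \sum_h\frac{\bar R_h}{h+1/2}\le\pi\|\bar a\|\,\|\bar b\|.$$

*Proof.* Put $j=r+p$ and apply Cauchy–Schwarz in $r$ to obtain the first bound. For the second, use

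$$\frac1{p+q+1/2}=\frac i2\int_0^{2\pi}e^{-i(p+q+1/2)x}dx .$$

This bounds $\sum_{p,q}\bar a_p\bar b_q/(p+q+1/2)$ by $\frac12\int_0^{2\pi}|\sum_p\bar a_pe^{-ipx}|\,|\sum_q\bar b_qe^{-iqx}|\,dx$. Cauchy–Schwarz and Parseval's identity finish the proof. ∎

### Identification without covariates

*Proof of Theorem 1.* Fix $\xi$ and $r$. Let $U_t=e^{i\xi\Delta_t}-\psi_t$ and $V=e^{i\xi Y_0}-\varphi_{r0}$. Since

$$e^{i\xi\Delta_t}\,\overline{e^{i\xi\Delta_s}}=e^{i\xi(Y_t(0)-Y_s(0))},$$

Assumption 3 gives $E_rU_t=0$ and $E_r[U_t\overline{U_s}]=\Sigma_{ts}$. Also $k_{rt}=E_r[U_tV]$, and $E_r|V|^2=\nu_r$, where $\nu_r=1-|\varphi_{r0}|^2$. By Cauchy–Schwarz, the vector $k_r=(k_{rt})_{t=1}^T$ satisfies the hypothesis of Lemma A.1 with $\nu=\nu_r$. Hence

$$k_{rt}-k^*_{rt}=\sum_{j=r}^tB_{tj}z_{rj},\qquad \sum_j|z_{rj}|^2\le\nu_r,\qquad \sum_j|B_{tj}|^2=1-|\psi_t|^2. \tag{A.2}$$

The matrix $B$ is the same for all cohorts.

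By (A.1), $\int\nu_r\,d\mu=\ell_r$ and $\int(1-|\psi_t|^2)\,d\mu=c_t$. Both $|k_{rt}|$ and $|k^*_{rt}|$ are at most $\sqrt{\nu_r(1-|\psi_t|^2)}$, so they are $\mu$-integrable and (3) is well defined.

The distributions behind $\Psi_{rt}$ and $\Psi^\circ_{rt}$ have the same mean. By (A.1), the first formula in (3) therefore gives $\Psi_{rt}$ when $k^*_{rt}$ is replaced by $k_{rt}$. Together with (1), this yields

$$\delta_{rt}\le\sup_y|\Psi_{rt}(y)-\Psi^*_{rt}(y)|\le\frac12\int|k_{rt}-k^*_{rt}|\,d\mu. \tag{A.3}$$

Take $a_{rj}=\|z_{rj}\|_{L^2(\mu)}$ and $b_{tj}=\|B_{tj}\|_{L^2(\mu)}$. Then (A.2), (A.3) and Cauchy–Schwarz prove (i).

Part (ii) follows from Lemma A.2, since $\|\bar a\|^2\le\bar\ell$ and $\|\bar b\|^2\le\bar c$.

For (iii), pass to a subsequence along which every $\bar a_p$ and $\bar b_q$ converges. The limits $a^\infty$ and $b^\infty$ are square summable by Fatou's lemma. By Lemma A.2,

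$$2\bar\delta^\infty_h\le\sum_{p+q=h}a^\infty_pb^\infty_q\le\|a^\infty\|\Big(\sum_{q\ge h/2}(b^\infty_q)^2\Big)^{1/2}+\|b^\infty\|\Big(\sum_{p\ge h/2}(a^\infty_p)^2\Big)^{1/2}.$$

The right side tends to zero. ∎

*Proof of Proposition 2.* The two populations share $B$ and $k^*$. By (A.2),

$$\varphi_{rt}-\varphi'_{rt}=\sum_{j=r}^tB_{tj}(z_{rj}-z'_{rj}),$$

and this has modulus at most $2\sqrt\rho$. Plancherel's identity gives

$$\int(F_{rt}-F'_{rt})^2dy=\frac12\int|\varphi_{rt}-\varphi'_{rt}|^2d\mu\le\sum_{j=r}^t\|z_{rj}-z'_{rj}\|_{L^2(\mu)}\,\|\sqrt\rho\,B_{tj}\|_{L^2(\mu)} .$$

The squares of the two factors sum over $j$ to at most $16\sigma/\pi$ and $4\sigma/\pi$. Conclude as in parts (ii) and (iii) of Theorem 1. ∎

*Proof of (4).* Drop the subscripts and put $s=\ell_r+c_t$. The case $\delta=0$ is immediate. Otherwise, Theorem 1(i) gives $0<\delta\le s/4$.

The Gini mean difference of $F$ equals $2\int F(1-F)\,dy$, and it is at most $s$ by the triangle inequality. Hence $Q(1-\epsilon/2)-Q(\epsilon/2)\le2s/\epsilon$.

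Let $v=\epsilon\sqrt{\delta/s}\le\epsilon/2$. Bounding the derivative of the convex function $L^*$ by its difference quotients gives, for $\tau\in[\epsilon,1-\epsilon]$,

$$Q(\tau-v)-2\delta/v\le Q^*(\tau)\le Q(\tau+v)+2\delta/v .$$

So $|Q^*(\tau)-Q(\tau)|\le Q(\tau+v)-Q(\tau-v)+2\delta/v$. The integral of the right side is at most $4vs/\epsilon+2\delta/v=(4+2/\epsilon)\sqrt{s\delta}$, and $4\le2/\epsilon$. ∎

*Proof of Corollary 1.* Truncate both populations at $T$, dropping the cohorts $T<r<\infty$. The starred objects are common to both and do not depend on $T$. Choose a subsequence along which $\bar\delta_h$ and $\bar\delta'_h$ converge for every $h$. Then

$$\sup_\tau|\Theta_h-\Theta'_h|\le\bar\delta_h^\infty+\bar\delta_h'^{\,\infty}.$$

By (4), Fatou's lemma and Jensen's inequality, $\int_\epsilon^{1-\epsilon}|\theta_h-\theta'_h|$ is at most a constant times $(\bar\delta^\infty_h)^{1/2}+(\bar\delta_h'^{\,\infty})^{1/2}$. Apply Theorem 1(iii). ∎

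### Identification with covariates

*Proof of Proposition 1.* Apply (A.2) and the second inequality of (A.3) conditionally on $X$, and average over cohort $r$. This gives

$$\delta_{rt}\le\frac12\sum_{j=r}^tE_\infty\int p_r(X)\,|z_{rj}(X)|\,|B_{tj}(X)|\,d\mu .$$

Set $a_{rj}^2=E_\infty\int p_r^2|z_{rj}|^2d\mu$ and $b_{tj}^2=E_\infty\int|B_{tj}|^2d\mu$. Cauchy–Schwarz gives part (i) of Theorem 1, which implies the other two parts as before. ∎

### Aggregation

*Proof of Theorem 2.* (i) Theorem 1(i) gives $\sum w_{rt}\delta_{rt}\le gN(w)/2$. Populations with the same data share $\Theta^*$, so $W(w)\le gN(w)$.

For the lower bound, take maximizers $a,b$ in the definition of $N(w)$. By increasing diagonal entries, we may assume that all the constraints on sums of squares bind. Let $R_{rt}=\sum_{j=r}^ta_{rj}b_{tj}\in[0,1]$.

Let $\varepsilon_0,\dots,\varepsilon_T$ be independent $N(0,s^2)$ variables, independent of $G$, with $s=g\sqrt\pi/2$. Define two populations by

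$$\Delta_t=\sum_{j=1}^tb_{tj}\varepsilon_j,\qquad Y_0=\pm\sum_{j=r}^Ta_{rj}\varepsilon_j\ \text{ if }G=r\le T,\qquad Y_0=\varepsilon_0\ \text{ if }G=\infty .$$

Set all treated outcomes to zero. Assumption 3 holds, and $\ell_r=c_t=2s/\sqrt\pi=g$.

In cohort $r$, under either sign, $Y_0$ is $N(0,s^2)$ and independent of $(\Delta_t)_{t<r}$. The data therefore coincide. For $t\ge r$, however, $Y_t(0)$ is $N(0,2s^2(1\pm R_{rt}))$.

A centered normal law with standard deviation $v$ has $\int_0^{1/2}Q=-v/\sqrt{2\pi}$. Thus

$$\Theta^+_{rt}(1/2)-\Theta^-_{rt}(1/2)=\frac g2\big(\sqrt{1+R_{rt}}-\sqrt{1-R_{rt}}\big)\ge\frac g2R_{rt}.$$

Summing gives $W(w)\ge gN(w)/2$. Any function of the data errs by at least half of this in one of the two populations.

(ii) Use the classical coefficients $f_p=\binom{2p}p4^{-p}$ of $(1-x)^{-1/2}$. They satisfy $\sum_{p+q=h}f_pf_q=1$, and $f_p^2\le1/(\pi p)$ for $p\ge1$. Hence $S=\sum_{p<T}f_p^2\le(\log T+5)/\pi$. The choice $a_{rj}=f_{j-r}/\sqrt S$ and $b_{tj}=f_{t-j}/\sqrt S$ is feasible and gives $R_{rt}=1/S$ in every treated cell. This proves the lower bound.

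The harmonic weights have normalizing constant

$$\sum_{h=0}^{T-1}\frac{T-h}{h+1/2}=\Big(T+\frac12\Big)\sum_{h=0}^{T-1}\frac1{h+1/2}-T\ge T\Big(1+\log\frac{2T+1}3\Big)\ge T\log T .$$

Lemma A.2 now gives $N(w)\le\pi/\log T$.

(iii) Fix $m$, and take a grid of integers with spacing $2m+1$ and a uniformly random offset. Let $a_{rj}=1$ at the first grid point $j\in[r,T]$, and $b_{tj}=1$ at the last grid point $j\in[1,t]$, when these exist. Set the other entries to zero.

If $m\le t-r\le2m$, the interval $[r,t]$ contains exactly one grid point with probability $(t-r+1)/(2m+1)\ge1/2$. In that case $R_{rt}=1$. Averaging over offsets and maximizing over $m$ gives $N(w)\ge M/2$, where $M=M(\omega)$.

Conversely, take any feasible $a,b$. Event times above $T/2$ have total weight at most $M$, and $R_{rt}\le1$. For the other event times, $T/(T-h)\le2$. By Lemma A.2,

$$\sum w_{rt}R_{rt}\le M+2\sum_{p,q}\omega_{p+q}\bar a_p\bar b_q .$$

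By Cauchy–Schwarz, the terms of the last sum with $q\le p$ total at most

$$\Big(\sum_p\bar a_p^2\sum_{q\le p}\omega_{p+q}\Big)^{1/2}\Big(\sum_q\bar b_q^2\sum_p\omega_{p+q}\Big)^{1/2}\le\sqrt M .$$

The same holds for $q>p$, by symmetry. Hence $N(w)\le M+4\sqrt M\le5\sqrt M$. ∎

### A single cohort

*Proof of Proposition 3.* Let $B_J$ be the diagonal block of $B$ for the window. If $x$ vanishes after the window, triangularity gives $x^{\mathsf H}\Sigma x=\|B^{\mathsf H}x\|^2\ge\|B_J^{\mathsf H}x_J\|^2$. Thus $\|B_J\|^2\le\lambda(\Sigma)$, and (A.2) yields

$$\sum_{t\in J}|k_{rt}-k^*_{rt}|^2\le\lambda(\Sigma)\,\nu_r. \tag{A.4}$$

The first claim follows from (A.3) and Cauchy–Schwarz, in $t$ and then in $\xi$.

Under Assumption 4, write $e^{i\xi Y_t}=f\gamma_t+\varepsilon_t$, with $E_\infty[\varepsilon_t\mid\eta]=0$. Parts (b) and (c) give $E_\infty|\sum_t\overline{x_t}\varepsilon_t|^2\le K\rho\sum_t|x_t|^2$.

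Part (a) gives $\sum_{t\in J}|\gamma_t|^2\le(H/r)\sum_{s=0}^{r-1}|\gamma_s|^2$. So any unit vector $x_J$ can be completed by $x_0,\dots,x_{r-1}$ in such a way that $\sum_t\overline{x_t}\gamma_t=0$ and $\sum_t|x_t|^2\le1+H/r$.

Let $x$ be this vector without the coordinate $x_0$. A variance is at most the second moment about any constant, and $|e^{i\xi Y_0}|=1$. Therefore

$$x^{\mathsf H}\Sigma x\le E_\infty\Big|\sum_{t\ge0}\overline{x_t}e^{i\xi Y_t}\Big|^2\le K\rho\,(1+H/r),\qquad \|x\|^2\le1+H/r. \tag{A.5}$$

Hence $\int\lambda(\Sigma)\,d\mu\le(4K\sigma/\pi)(1+H/r)$, which gives the second claim. ∎

### Estimation

*Proof of Theorem 3.* Throughout, $C$ denotes universal constants and $\xi\ne0$. The centered variables $U_t$ and $V$ in the proof of Theorem 1 have $L^4$ norms at most $2\sqrt\rho$. Their sample means have $L^4$ norms at most $C\sqrt{\rho/n}$. Each estimated entry of $\Sigma$ or $k_r$ is a sample covariance of two such variables, so its mean squared error is at most $C\rho^2/n$.

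Let $\tilde k_r$ be $k_r$ with its first $r-1$ entries replaced by their estimates. Put $D=\|\widehat\Sigma-\Sigma\|$ and $D_r=\|\tilde k_r-k_r\|$. Bounding the operator norm by the Frobenius norm and using $n\ge T^2$ gives $ED\le C\rho$ and $ED_r^2\le C\rho^2$.

Since $\widetilde\Sigma$ dominates both $\widehat\Sigma$ and $\rho I$, for every $x$ we have

$$|x^{\mathsf H}\tilde k_r|^2\le2\rho\,x^{\mathsf H}\Sigma x+2D_r^2\|x\|^2\le\tilde\nu_r\,x^{\mathsf H}\widetilde\Sigma x,\qquad \tilde\nu_r=2\rho+2D+2D_r^2/\rho .$$

Here $E\tilde\nu_r\le C\rho$ and $E\widetilde\Sigma_{tt}\le2\rho$. Apply Lemma A.1 to $(\widetilde\Sigma,\tilde k_r)$, and call the resulting objects $\widetilde B$ and $\tilde z_r$. For $t\ge r$ we have $\tilde k_{rt}=k_{rt}$. As in (A.3), it follows that

$$\hat\delta_{rt}\le\sup_y|\widehat\Psi^\circ_{rt}-\Psi^\circ_{rt}|+\frac12\int\Big|\sum_{j=r}^t\widetilde B_{tj}\tilde z_{rj}\Big|\,d\mu. \tag{A.6}$$

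The map $z\mapsto(y-z)_+$ is 1-Lipschitz. So the first term is at most the sum of $\int|\widehat F-F|\,dy$ over the two marginal distributions used. Each integral has expectation at most $n^{-1/2}\int\sqrt{F(1-F)}\,dy\le4\sigma/T$, by the fourth-moment bound. This is of smaller or equal order than both claimed bounds, by Theorem 2(ii) and $H\le T$.

For the second term, set $a_{rj}^2=E\int|\tilde z_{rj}|^2d\mu$ and $b_{tj}^2=E\int|\widetilde B_{tj}|^2d\mu$. Their sums over $j$ are at most $C\sigma$. By Cauchy–Schwarz, the term has expectation at most $\frac12\sum_{j=r}^ta_{rj}b_{tj}$. This proves the first claim.

Under Assumption 4, the vectors in (A.5) show that $\lambda(\widetilde\Sigma)\le(K\rho+\rho+D)(1+H/r)$. The argument for (A.4) bounds the window average of the second term of (A.6) by

$$\frac12\int\big(\tilde\nu_r\,\lambda(\widetilde\Sigma)/H\big)^{1/2}d\mu .$$

Taking expectations and applying Cauchy–Schwarz proves the second claim. ∎

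## Appendix B – Repeated Cross Sections

Suppose that only the distribution of $Y_t$ in each cohort and period is known. The distributions of changes are then unobserved, but Assumption 3 still restricts them.

**Corollary 2.** *Suppose two populations satisfy Assumptions 1 and 3 and generate the same cross sections. Suppose the variance of $Y_t$ in cohort $r$ is at most $\sigma^2$ whenever $t<r\le\infty$. Then Theorem 1 holds with $\delta_{rt}$ replaced by $\sup_\tau|\Theta_{rt}-\Theta'_{rt}|$, $\ell_r$ by $128\sigma/\pi$, and $c_t$ by $32\sigma/\pi$. In particular, $\sup_\tau|\Theta_w-\Theta'_w|\le11\sigma N(w)$, and $\lim_h\Theta_h$ is point identified in the sense of Corollary 1.*

*Proof.* The means $E_rY_t(0)=E_rY_0+E_\infty Y_t-E_\infty Y_0$ are the same in both populations. Subtracting them preserves Assumption 3 and the differences $Q_{rt}-Q'_{rt}$. So assume that they are zero.

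In the first population, Lemma A.1 gives $k_r=Bz_r$ for every cohort, including $r=\infty$. Hence

$$\varphi_{rt}-\varphi_{r0}-\varphi_{\infty t}+\varphi_{\infty0}=(\psi_t-1)(\varphi_{r0}-\varphi_{\infty0})+\sum_jB_{tj}(z_{rj}-z_{\infty j})=x_tv_r .$$

Here $x_t$ is the row vector $(\psi_t-1,B_{t\cdot})$, and $v_r$ is the column vector $(\varphi_{r0}-1,z_r)-(\varphi_{\infty0}-1,z_\infty)$.

Since $E\Delta_t^2\le4\sigma^2$, we have $\|x_t\|^2=E|e^{i\xi\Delta_t}-1|^2\le4\rho$. Also $\|(\varphi_{r0}-1,z_r)\|^2\le E_r|e^{i\xi Y_0}-1|^2\le4\rho$, so $\|v_r\|^2\le16\rho$.

Subtract the same identity for the second population. The observed terms cancel, leaving

$$\varphi_{rt}-\varphi'_{rt}=x_tv_r-x'_tv'_r .$$

Apply Lemma A.1 to the vector $(\varphi_{rt}-\varphi'_{rt})_{t=1}^T$, with $\nu=32\rho$ and with the Gram matrix of the rows $(x_t,x'_t)$. That matrix has diagonal entries at most $8\rho$. The vector vanishes for $t<r$, so its imputed value is zero.

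The representation (A.2) therefore holds for $\varphi_{rt}-\varphi'_{rt}$, with sums of squares at most $32\rho$ and $8\rho$. By (1) and (A.1),

$$\sup_\tau|\Theta_{rt}-\Theta'_{rt}|\le\frac12\int|\varphi_{rt}-\varphi'_{rt}|\,d\mu .$$

The rest of the proof of Theorem 1 applies unchanged. The bound for $\Theta_w$ follows from $32/\pi<11$, and the last claim follows as in the proof of Corollary 1. ∎
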